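# The worst-case variance of pair-switching rerandomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Pair-switching rerandomization searches for a balanced assignment with a Metropolis chain whose greediness is set by a tuning parameter $\gamma$. It comes with a variance reduction bound that does not involve $\gamma$. We determine how far this bound can fail. We consider $n$ units in two equal arms, with the number of covariates and the balance threshold fixed. We allow all populations in which each unit's covariate leverage and share of the outcome variance are at most about $\delta^2$, where $n^{-1/2}\ll\delta\ll(\log n)^{-2}$. Relative to complete randomization, the worst-case variance of the difference-in-means estimator exceeds the bound by an amount of exact order $\min\{(\gamma\delta)^2,\gamma\delta,n\delta^2\}$, up to a vanishing term. Hence the bound holds asymptotically over this class if and only if $\gamma\delta\to0$. If $\gamma\delta\to\infty$, pair-switching can be worse than complete randomization by an unbounded factor, even where classical rerandomization behaves as usual. We also show that every acceptance rule for uniformly proposed switches needs order $n\delta$ proposals in the worst case. No choice of $\gamma$ attains both this speed and the variance bound over the class, but a different acceptance probability does.

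## 1. Introduction

Rerandomization improves the precision of an experiment by ruling out assignments under which the treatment groups have dissimilar covariates. Morgan and Rubin (2012) studied the version that repeats complete randomization until a Mahalanobis distance falls below a threshold. Li, Ding and Rubin (2018) showed that in large samples this never increases the variance of the difference-in-means estimator, whatever the relation between outcomes and covariates. This protection is a main reason to use the design.

Rejection sampling is slow, and several faster methods replace it with a search. Krieger, Azriel and Kapelner (2019) switch treated and control units greedily. Zhu and Liu (2023) introduced pair-switching rerandomization (PSRR), which proposes switches at random and accepts a harmful one with a probability governed by a parameter $\gamma\in[0,\infty]$. Assuming equal arms, additive effects and normality, they gave a lower bound on the variance reduction that is the same for every $\gamma$. Lu et al. (2023) stated the same bound for a local search method, and Ribeiro Junior (2026) gave a variance reduction result for a Langevin sampler. Lu, Zhang and Zhu (2026) emphasized that the output of PSRR need not be uniform over the acceptable assignments, and added a rejection step to correct it. These works do not determine how much precision the search itself can cost.

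The closest negative result known to us is that of Kallus (2021). He showed that a design supported on a single best-balanced partition can have $n-1$ times the variance of complete randomization. There the loss arises because almost no randomness is left. In our setting a fixed positive fraction of all assignments is acceptable, and drawing uniformly from them is harmless. Any loss is therefore due to the search.

We make three contributions. All are asymptotic and concern equal arms, a fixed number of covariates and a fixed threshold. Let $\delta^2$ bound the influence of each unit on the covariates and outcomes, with $n^{-1/2}\ll\delta\ll(\log n)^{-2}$.

First, we show that the worst-case violation of the bound of Zhu and Liu has order $\min\{(\gamma\delta)^2,\gamma\delta,n\delta^2\}$, up to a vanishing term. The lower bound comes from an explicit population with no treatment effect, in which the usual normal approximation for complete randomization is valid.

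Second, we describe the transition at which $\gamma\delta$ has a finite limit. The limiting distribution of the estimator acquires an extra term, which we bound explicitly. With one covariate and $\gamma\delta\to1$, this term can more than double the variance.

Third, we find the worst-case number of proposals. Raising $\gamma$ stops improving its order at $\gamma\asymp1/\delta$, which is where the variance bound begins to fail. We give an acceptance rule that has the optimal order of proposals and satisfies the variance bound asymptotically.

Section 2 sets out the problem. Section 3 treats the variance, and Section 4 the computational cost. Section 5 discusses the scope of the results. The proofs are in Appendix A.

## 2. Randomized experiments and pair-switching

### 2.1 Framework and notation

Unit $i=1,\dots,n$ has fixed potential outcomes $Y_i(1),Y_i(0)$ and covariates $X_i\in\mathbb R^p$. The covariance matrix $S_{XX}$ of the covariates is nonsingular. Half of the units are treated. We code an assignment as $w\in\{-1,1\}^n$ with $\sum_iw_i=0$, where $w_i=1$ means treatment. Complete randomization (CR) is the uniform distribution $\mu$ on these vectors.

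Let $u_i=(nS_{XX})^{-1/2}(X_i-\bar X)$, so that $\sum_iu_i=0$ and $\sum_iu_iu_i^{\rm T}=(1-1/n)I$. The Mahalanobis distance between the arms is
$$M(w)=|Z(w)|^2,\qquad Z(w)=\sum_iw_iu_i .$$

Let $\tau$ be the average treatment effect and $\hat\tau$ the difference in means. Then $\hat\tau-\tau=n^{-1}\sum_iw_i\{Y_i(1)+Y_i(0)\}$. Assume that $Y_i(1)+Y_i(0)$ is not constant. Center and scale it to obtain a vector $y$ with $\sum_iy_i=0$ and $\|y\|^2=1-1/n$. Then
$$(\hat\tau-\tau)/\mathrm{var}_{\rm CR}(\hat\tau)^{1/2}=y^{\rm T}w .$$
Write $y_i=\beta^{\rm T}u_i+y_i^\perp$ with $\sum_iy_i^\perp u_i=0$. The squared multiple correlation between outcomes and covariates is $R^2=|\beta|^2$.

### 2.2 Pair-switching rerandomization

Fix a threshold $a>0$. PSRR draws $w^{(0)}$ from $\mu$ and repeats the following step while the current distance $M$ exceeds $a$. It picks a treated unit and a control unit uniformly at random and computes the distance $M^*$ that switching them would give. It then makes the switch with probability $\min\{1,(M/M^*)^\gamma\}$.

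Let $T$ be the number of proposals, accepted or not. When $\gamma=\infty$, the switch is made if and only if $M^*\le M$. The search may then never stop, in which case we take $w^{(0)}$ as the output.

The law of the output $w$ is invariant under a change of sign. Hence $\hat\tau$ is unbiased, and its variance relative to CR is
$$V=\mathrm{var}_{\rm PSRR}(\hat\tau)/\mathrm{var}_{\rm CR}(\hat\tau)=E(y^{\rm T}w)^2 .$$
The conclusion of Theorem 3 in Zhu and Liu (2023) is
$$V\le1-(1-a/p)R^2. \tag{1}$$
Their assumption that the mean differences are normal cannot hold exactly in a finite population. We read it as the usual large-sample approximation under CR.

### 2.3 A class of populations

Let $\mathcal P_n$ be the set of populations with $\max_i|u_i|\le\delta$ and $\max_i|y_i|\le\delta$. Apart from a factor $1-1/n$, $|u_i|^2$ is the centered leverage of unit $i$, and $y_i^2$ is its share of the outcome variance.

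**Condition 1.** The dimension $p$ and threshold $a$ are fixed, the arms have equal size, and $n\to\infty$. The sequence $\delta=\delta_n$ satisfies $n\delta^2\to\infty$ and $\delta\log^2n\to0$.

The sequence $\gamma=\gamma_n\in[0,\infty]$ is arbitrary. Under Condition 1, $(Z,y^{\rm T}w)$ is asymptotically normal under CR throughout $\mathcal P_n$ (Li and Ding, 2017). Classical rerandomization therefore has relative variance $1-(1-v_a)R^2+o(1)$, where $v_a=E(\chi^2_p\mid\chi_p^2\le a)/p<a/p$ (Li, Ding and Rubin, 2018). We measure the failure of (1) by
$$\mathcal E_n=\sup_{\mathcal P_n}\big[V-\{1-(1-a/p)R^2\}\big].$$

## 3. Variance under pair-switching rerandomization

The argument for (1) takes the imbalance of the residual $y^\perp$ to be unaffected by the design. Under rejection sampling this follows from its asymptotic independence of $Z$. A search, however, must decide which units to move.

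Suppose that a switch changes $\gamma\log M$ by $\eta>0$ and the opposite switch changes it by about $-\eta$. Their acceptance probabilities differ by $1-e^{-\eta}$. For small $\eta$ this is linear, so each unit is pushed in proportion to its covariates and the residual is left alone. For units with $\gamma|u_i|\gg1$, the push saturates. These units then remove too little of the imbalance, and the others must compensate.

The following population exploits this effect.

**Two-scale population.** Let $0<\sigma^2\le1/2$, $k=\lceil(1-\sigma^2)/(2\delta^2)\rceil$ and $k'=\lfloor n/(2p)\rfloor-k$. Define $d,s>0$ by
$$2kd^2=(1-\sigma^2)(1-1/n),\qquad 2k's^2=\sigma^2(1-1/n).$$
On each coordinate axis of $\mathbb R^p$, place $k$ *outlying* units at each of $\pm d$ and $k'$ *bulk* units at each of $\pm s$. Any remaining units are bulk units at the origin. For these covariates, $u_i=X_i$. Set $Y_i(1)=Y_i(0)=\sqrt n\,y_i$, where
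$$y_i=\frac{\sqrt{1-\sigma^2}}{\sigma}\,u_{i1}\ \text{ for bulk units},\qquad y_i=-\frac{\sigma}{\sqrt{1-\sigma^2}}\,u_{i1}\ \text{ for outlying units}.$$
Then $R^2=0$. Under Condition 1 we have $d\le\delta$, $d\sim\delta$ and $s\sim\sigma(p/n)^{1/2}$, so the population belongs to $\mathcal P_n$ for large $n$.

**Theorem 1.** *Suppose that Condition 1 holds, and let $\Psi_n=\min\{(\gamma\delta)^2,\gamma\delta,n\delta^2\}$. There are constants $c,C>0$, depending only on $p$ and $a$, such that*
$$c\Psi_n-o(1)\le\mathcal E_n\le C\Psi_n+o(1).$$
*Two-scale populations with suitable $\sigma=\sigma_n$ satisfy $V\ge1+c\Psi_n-o(1)$.*

Thus (1) holds asymptotically over $\mathcal P_n$ if and only if $\gamma\delta\to0$. This includes every fixed $\gamma$.

At the other extreme, suppose that $\gamma\ge n\delta$. The proof then takes $\sigma^2\asymp1/(n\delta^2)$, and the outcomes are uniformly bounded. The standard error of $\hat\tau$ has order $n^{-1/2}$ under CR and under classical rerandomization. Under PSRR it has order $\delta$, which may be $(\log n)^{-3}$.

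We next describe the transition. Let $\varphi(\eta)=(1-e^{-\eta})/\eta$, with $\varphi(0)=1$, and define
$$\omega_g(r)=\frac{1-\varphi(4g/r)}{2\,\varphi(4g/r)^{1/2}} .$$
Let $\Pi$ be the projection onto the ball $\{|z|\le\sqrt a\}$. Let $\varepsilon\sim N(0,1)$ and $\xi\sim N(0,I_p)$ be independent.

**Theorem 2.** *Suppose that Condition 1 holds and $\gamma\delta\to g<\infty$.*

*(i) Every sequence of populations in $\mathcal P_n$ has a subsequence along which $\beta$ converges and, under PSRR, $y^{\rm T}w$ converges in distribution to*
$$\sqrt{1-R^2}\,\varepsilon+\beta^{\rm T}\Pi(\xi)+D(\xi).$$
*The second moments also converge. Here $\beta$ and $R^2$ denote the limits, and $D$ is a nonrandom function. It vanishes for $|z|\le\sqrt a$, and otherwise $|D(z)|\le\int_{\sqrt a}^{|z|}\omega_g(r)\,dr$.*

*(ii) For the two-scale population with fixed $\sigma$, we have $V\to1+ED(\xi)^2$ and $ED(\xi)^2\ge c\min(g,1)^2$, where $c>0$ depends only on $p,a,\sigma$. If $p=1$, then for $|z|>\sqrt a$,*
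$$|D(z)|=\int_{\sqrt a}^{|z|}\frac{\sigma\sqrt{1-\sigma^2}\,\{1-\varphi(4g/r)\}}{\sigma^2+(1-\sigma^2)\varphi(4g/r)}\,dr. \tag{2}$$

For $\sigma^2=1/2$, the ratio of (2) to the bound in (i) tends to one uniformly as $g\to0$. The constant in that bound therefore cannot be lowered.

The effect is already large at $g=1$. Take $p=1$ and $\sigma^2=1/9$, and let $a$ be the $0.001$ quantile of $\chi^2_1$. Since $\varphi(\eta)\le1/\eta$, the integrand in (2) is at least $\sqrt8(1-r/4)/(1+2r)$. Integration shows that $|D(z)|$ exceeds $0.55$, $0.92$, $1.39$ and $1.67$ when $|z|$ exceeds $0.25$, $0.5$, $1$ and $1.5$, respectively. This gives $ED(\xi)^2>1$. The limiting variance is thus more than twice that of CR, whereas (1) asserts $V\le1$.

## 4. Computational cost and a modified acceptance rule

The reason to choose a large $\gamma$ is speed. The next result shows how much speed is available.

**Theorem 3.** *Under Condition 1, the following hold for large $n$, with constants depending only on $p$ and $a$.*

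*(i) Under PSRR, uniformly over $\mathcal P_n$ and $h>0$,*
$$P\Big\{T>hn\Big(\frac1{1+\gamma}+\delta\Big)\Big\}\le Ce^{-ch}+o(1),\qquad P\Big(T\ge\frac{cn}{1+\gamma}\Big)\ge c .$$

*(ii) Consider any procedure that starts from CR, proposes uniformly random switches, accepts them by an arbitrary rule, and stops only when $M\le a$. For some population in $\mathcal P_n$, it satisfies $P(T\ge cn\delta)\ge c$.*

PSRR therefore needs order $n\{(1+\gamma)^{-1}+\delta\}$ proposals in the worst case. It reaches the optimal order $n\delta$ only if $\gamma\delta$ stays away from zero, and then (1) fails by Theorem 1.

This conflict comes from the Metropolis acceptance probability. In *modified PSRR*, we accept a proposed switch with probability
$$\frac{\eta}{2(e^\eta-1)},\qquad\eta=\frac{\sqrt{M^*}-\sqrt M}{4\delta}\in[-1,1], \tag{3}$$
read as $1/2$ at $\eta=0$. The acceptance probabilities at $-\eta$ and $\eta$ now differ by exactly $\eta/2$, so there is no saturation. The function $\eta/(e^\eta-1)$ is familiar from the drift-diffusion scheme of Scharfetter and Gummel (1969).

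**Theorem 4.** *Under Condition 1, modified PSRR satisfies, uniformly over $\mathcal P_n$ and $h>0$,*
$$P(T>hn\delta)\le Ce^{-ch}+o(1),\qquad V=1-(1-m_a)R^2+o(1),$$
*where $m_a=E\min(\chi^2_p,a)/p<a/p$. The same formula for $V$ holds for PSRR when $\gamma\delta\to0$.*

## 5. Discussion

The tuning parameter of PSRR affects precision as well as speed. In the worst case, the relevant quantity is $\gamma$ times the square root of the largest leverage, which is known before the experiment. This product is often not small. With $p=10$, $n\le100$ and $\gamma\ge10$, as in the main simulations of Zhu and Liu (2023), it necessarily exceeds three. Those simulations use Gaussian covariates and linear outcome models, which are far from our example. Fisher randomization tests that resample from the actual design remain valid in all cases.

Our results are asymptotic and do not certify a variance at a given sample size. We have not matched the constants in Theorem 1, nor tested rule (3) numerically. Unequal arms, growing $p$, shrinking $a$ and sequential designs are not covered.

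## A. Proof of main results

### A.1 Preliminaries

Condition 1 holds throughout, and $n$ is large. Constants $c,C$ depend only on $p$ and $a$ unless stated otherwise. A probability is *negligible* if it is $O(n^{-m})$ for every $m$, uniformly over $\mathcal P_n$. We write $\epsilon_n$ for such a quantity. Since $(v^{\rm T}w)^2\le n\|v\|^2$, negligible events do not affect any moment below. Put
$$\Gamma=1+\gamma,\qquad\theta=1/\Gamma+\delta,\qquad T'=\min(T,n^2).$$

**A common form for both chains.** Each algorithm accepts a move from $Z$ to $Z^*$ with probability $A(\eta)$, where $\eta=\gamma\{\ell(Z^*)-\ell(Z)\}$.

- For PSRR, $A(\eta)=\min(1,e^{-\eta})$ and $\ell(z)=\log|z|^2$.
- For modified PSRR, $A$ is given by (3), $\ell(z)=|z|/4$ and $\gamma=1/\delta$.

Since $|Z^*-Z|\le4\delta$, only the values of $\ell$ on $\{|z|^2\ge a/2\}$ are used up to time $T$. We redefine $\ell$ elsewhere so that it is smooth, nondecreasing in $|z|$, and has bounded first and second derivatives. For the modified rule we keep $|\nabla\ell|\le1/4$, so that $|\eta|\le1$. We write $\ell'(r)$ for the radial derivative.

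We let the chain $w^{(t)}$ run forever, with $t$ counting proposals. Let $\mathcal Lf(w)$ be the expected one-step change of $f$ from $w$.

In both cases $A$ is nonincreasing and Lipschitz, and $A(0)\ge1/2$. Also, $A(0)-A(\eta)\ge c\min(\eta,1)$ for $\eta\ge0$, and $A(\eta)=e^{-\eta}A(-\eta)$. For finite $\gamma$, the last identity makes the chain reversible with respect to the measure $\nu(w)=\exp[-\gamma\{\ell(Z(w))-\ell(0)\}]\mu(w)$. This measure satisfies
$$\nu(w)\le\mu(w)\le e^{C\gamma|Z(w)|}\nu(w). \tag{A1}$$

**Concentration.** CR can be generated by pairing the units at random and tossing a fair coin in each pair. Hoeffding's inequality then gives $\mu(|v^{\rm T}w|>h\|v\|)\le2e^{-h^2/4}$. In particular, the event $|Z(w^{(0)})|>\log n$ is negligible.

On the complementary event, (A1) and the invariance of $\nu$ bound the law of each $w^{(t)}$ by $n^{C\gamma}\mu$. Therefore, for finite $\gamma$,
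$$\mu(\mathcal B)\le n^Ce^{-c\Gamma\log^2n}\quad\Longrightarrow\quad P(w^{(t)}\in\mathcal B\text{ for some }t\le n^2)=\epsilon_n. \tag{A2}$$

We also use the inequality of McDiarmid (1989). Suppose that changing $w_i$ changes a function $f$ on $\{-1,1\}^n$ by at most $d_i$. Let $\bar f$ be its mean under independent fair signs. Such signs are balanced with probability at least $1/n$, so
$$\mu(|f-\bar f|>h)\le2n\exp\Big(-2h^2\Big/\sum_id_i^2\Big). \tag{A3}$$

**One proposal.** Let $E_w$ denote the average over a treated unit $i$ and a control unit $j$. Each unit is chosen with probability $2/n$, whatever $w$ is. The proposed change in $v^{\rm T}w$ is $\Delta v=2(v_j-v_i)$, and $E_w(\Delta v)^2\le16\|v\|^2/n$. For centered $v$ and $v'$, direct expansion gives
$$E_w\Delta v=-\frac4nv^{\rm T}w,\qquad E_w(\Delta v\,\Delta v')=\frac8nv^{\rm T}v'+\frac8{n^2}(v^{\rm T}w)(v'^{\rm T}w). \tag{A4}$$
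It follows that $nE_w(M^*-M)=8(1-1/n)(p-M)$.

**Lemma 1.** *Let $S$ be a set of at least $n/2$ units with*
$$\sum_{i\in S}u_i=0,\qquad\sum_{i\in S}u_iu_i^{\rm T}=\sigma^2(1-1/n)I,\qquad\max_{i\in S}|u_i|\le s\le\sigma\delta .$$
*Put $\rho=\sigma^2\min(\gamma,1/s)$. Suppose that either (a) $S$ contains all units, $\sigma=1$, $s=\delta$ and $\gamma\le1/\delta$, or (b) $\rho\ge1/\delta$. Then, for all $t$,*
$$P(T>t)\le Ce^{-c(1+\rho)t/n}+\epsilon_n .$$

*Proof.* We show that enough harmful proposals remain available, and that rejecting them drives $M$ down.

*Step 1: regular assignments.* For a unit vector $e\in\mathbb R^p$, let $x_i=e^{\rm T}u_i$ and
$$G_e(w)=\frac1{n\sigma^2}\sum_{i,j\in S}(1+w_i)(1-w_j)(x_j-x_i)_+^2 .$$
Call $w$ *regular* if $\min_eG_e(w)\ge0.2$.

Under independent signs, $G_e$ has mean $(1-1/n)|S|/n\ge0.4$. Changing $w_i$ changes it by at most $d_i=4(|u_i|^2/\sigma^2+1/n)1_{\{i\in S\}}$. These numbers satisfy $\sum_id_i\le C$ and $\max_id_i\le C\delta^2$. Moreover, $G_e$ is $C$-Lipschitz in $e$. By (A3) and a finite net of the sphere,
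$$\mu\big(\min_eG_e<0.3\big)\le Cne^{-c/\delta^2}.$$

In case (a), $\Gamma\log^2n=o(\delta^{-2})$. By (A2), the chain stays regular until time $t_1=n^2$, except on a negligible event.

In case (b), a proposal $(i,j)$ changes $\min_eG_e$ by at most $d_i+d_j$. This variable is at most $C\delta^2$ and has conditional mean at most $C/n$. Take $t_1=\lfloor c_0n\rfloor$ with $c_0$ small. By the Chernoff bound, the sum of these variables over $t_1$ steps exceeds $0.1$ with probability at most $e^{-c/\delta^2}$. Again the chain stays regular until $t_1$, except on a negligible event.

*Step 2: the drift of $M$.* Let $w$ be regular, with $r=|Z|>\sqrt a$. We have
$$\mathcal LM=A(0)E_w(M^*-M)-E_w\big[(M^*-M)\{A(0)-A(\eta)\}\big],$$
and the quantity in square brackets is nonnegative.

Let $e=Z/r$ and $\zeta=e^{\rm T}(Z^*-Z)$. Consider a pair in $S$ with $\zeta>0$. Then $|Z^*|\ge r+\zeta$, so $M^*-M\ge2r\zeta$ and $\eta\ge c\gamma\zeta/r$. Since $\zeta\le4s$, we also have $1\ge c\zeta/(sr)$. The bracket is therefore at least $c\zeta^2\min(\gamma,1/s)$. Because $E_w(\zeta_+^21_{\{i,j\in S\}})=4\sigma^2G_e/n$, we obtain
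$$n\mathcal LM\le c_1(p-M)-c\rho,\qquad c_1=8A(0)(1-1/n)\in[2,8].$$

*Step 3: a Lyapunov function.* Suppose in addition that $r\le1/\delta$. Then $|M^*-M|\le9$ and $nE_w(M^*-M)^2\le CM$. Choose a constant $\alpha\in(0,1/9]$ small enough that $E_\mu e^{\alpha M}\le C$. Using $e^x\le1+x+x^2$ for $|x|\le1$, and decreasing $\alpha$ if necessary, we get
$$n\mathcal Le^{\alpha M}\le(C-cM-c\rho)e^{\alpha M}.$$
If $\rho$ exceeds a large constant, then $U=e^{\alpha M}$ satisfies
$$n\mathcal LU\le-c(1+\rho)U. \tag{A5}$$

Otherwise we are in case (a) with $\gamma$ bounded. The function $e^{\alpha M}$ still satisfies (A5) when $M$ exceeds a constant $M_1\ge p$. For $a<M\le M_1$, all acceptance probabilities exceed $1/4$ and $|M^*-M|=o(1)$. On this range we also have $n\mathcal LM\le8p$ and, by (A4), $nE_w(M^*-M)^2\ge c$.

A second-order expansion now gives $n\mathcal L(1-e^{-\alpha'M})\le-c$ for $a<M\le M_1$, provided the constant $\alpha'$ is large. For $M>M_1$, the same expression is nonpositive by concavity. Hence (A5) holds for $U=e^{\alpha M}+C'(1-e^{-\alpha'M})$ with $C'$ large.

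*Step 4: conclusion.* Let $N$ be the first time at which the chain is irregular or $|Z|>1/\delta$. Since $U\ge1$ and $E_\mu U\le C$, (A5) gives
$$P\{\min(T,N)>t\}\le Ce^{-c(1+\rho)t/n}.$$
This is negligible at $t=t_1$ in both cases. The process $U$ stopped at $\min(T,N)$ is a supermartingale, so it reaches $e^{\alpha/\delta^2}$ with negligible probability. Together with Step 1, these facts show that $P(N<T)$ is negligible. ∎

When $S$ contains all units and $s=\delta$, one of (a) and (b) always applies. Thus
$$P(T>hn\theta)\le Ce^{-ch}+\epsilon_n,\qquad (ET'^2)^{1/2}\le Cn\theta. \tag{A6}$$

The next lemma bounds how far a linear statistic can move. Its second part uses the forward–backward martingale decomposition of Lyons and Zheng (1988); see Naor et al. (2006) for its use in discrete time.

**Lemma 2.** *Let $\|v\|\le1$.*

*(i) For any acceptance rule and any bounded stopping time $N$,*
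$$\max_{t\le N}|v^{\rm T}(w^{(t)}-w^{(0)})|\le4\|v\|_1N/n+J,$$
*where $EJ=0$ and $EJ^2\le16EN/n$.*

*(ii) Suppose that $\gamma<\infty$ and $\max_i|v_i|\le C_0(\theta/\Gamma)^{1/2}$. There is $C_1=C_1(p,a,C_0)$ such that, for all $h\ge1$,*
$$P\big\{|v^{\rm T}(w^{(T')}-w^{(0)})|>C_1h(\theta\Gamma)^{1/2}\big\}\le Ce^{-ch}+\epsilon_n .$$

*Proof.* (i) Bound each increment by $2(|v_i|+|v_j|)$. This variable has conditional mean $4\|v\|_1/n$ and conditional second moment at most $16/n$. Let $J$ be the sum of the centered variables up to time $N$.

(ii) Let $f(w)=v^{\rm T}w$ and $\tilde f=f+\mathcal Lf$, so that $|\tilde f-f|\le4n^{-1/2}$. First start the chain from $\nu$, normalized to a probability measure, and run it for $m=\lfloor hn\theta\rfloor$ steps. Put
$$\chi_t=f(w^{(t)})-\tilde f(w^{(t-1)}),\qquad\chi_t^*=f(w^{(t-1)})-\tilde f(w^{(t)}).$$
Then $\chi_1,\dots,\chi_m$ are martingale differences. By reversibility, so are $\chi_m^*,\dots,\chi_1^*$. Moreover,
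$$(f+\tilde f)(w^{(t)})-(f+\tilde f)(w^{(0)})=\sum_{l\le t}(\chi_l-\chi_l^*).$$

Both martingales have increments bounded by $b=8C_0(\theta/\Gamma)^{1/2}$ and total conditional variance at most $16h\theta$. By the inequality of Freedman (1975), each has maximal absolute value above $x$ with probability at most $2\exp\{-x^2/(32h\theta+2bx)\}$. For $x=\Lambda h(\theta\Gamma)^{1/2}$, this bound equals
$$2\exp\{-\Lambda^2h\Gamma/(32+16C_0\Lambda)\}.$$
If neither martingale exceeds $x$, then $\max_{t\le m}|f(w^{(t)})-f(w^{(0)})|\le3x/2+4n^{-1/2}$.

Now start the chain from $\mu$. On the event $|Z(w^{(0)})|\le h$, (A1) shows that probabilities increase by a factor of at most $e^{C\gamma h}$. A large constant $\Lambda$ absorbs this factor. The events $|Z(w^{(0)})|>h$ and $T>hn\theta$ have probability at most $Ce^{-ch}+\epsilon_n$. Since $\theta\Gamma\ge1$, the result follows. ∎

### A.2 Proof of Theorem 1

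Write $\Phi=\min(\gamma\delta,n\delta^2)$. We first treat large $\Phi$. For the remaining range we use Theorem 2, whose proof does not depend on this section.

*Upper bound when $\gamma\delta\ge1$.* Here $\theta\le2\delta$. Lemma 2(i), (A6) and $\|y\|_1\le\sqrt n$ give
$$V^{1/2}\le1+C\sqrt n\,\delta+o(1).$$

For finite $\gamma$, write $y=y'+y''$, where $y'$ keeps the coordinates with $|y_i|>(\theta/\Gamma)^{1/2}$. Then $\|y'\|_1\le(\Gamma/\theta)^{1/2}$. Apply Lemma 2(i) to $y'$ and Lemma 2(ii) to $y''$. Each displacement has $L^2$ norm at most $C(\theta\Gamma)^{1/2}\le C(\gamma\delta)^{1/2}$. Combining the two estimates gives $V\le C\Phi$, and hence $\mathcal E_n\le C\Phi$.

*Lower bound when $\Phi$ is large.* Let $K\ge1$ be a constant to be chosen, and suppose that $\Phi\ge2K$. Take the two-scale population with $\sigma^2=K/\Phi$, and let $S$ be the set of bulk units. Then $|S|\ge n/2$, $s\le\sigma\delta$ and
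$$\rho\ge\min(\sigma^2\gamma,\ c\sigma\sqrt n)\ge c\sqrt K/\delta .$$
For large $K$, Lemma 1(b) applies and gives $ET'\le Cn\delta/\sqrt K$.

Let $Z_{\rm o}(w)$ be the sum of $w_iu_{i1}$ over the outlying units. Its coefficient vector has $\ell_1$ norm $2kd\le C/\delta$. By Lemma 2(i),
$$E|Z_{\rm o}(w^{(T')})-Z_{\rm o}(w^{(0)})|\le C/\sqrt K .$$
Under CR, $Z_{\rm o}$ is asymptotically normal with variance $1-\sigma^2\ge1/2$. Hence $P\{Z_{\rm o}(w^{(0)})\ge\sqrt a+2\}\ge q$, where $q>0$ depends only on $a$.

Fix $K$ so that $C/\sqrt K\le q/2$. With probability at least $q/3$, the output then has $Z_{\rm o}\ge\sqrt a+1$ and $|Z_1|\le\sqrt a$. The definition of $y$ gives
$$y^{\rm T}w=\frac{\sqrt{1-\sigma^2}}{\sigma}\Big(Z_1-\frac{Z_{\rm o}}{1-\sigma^2}\Big).$$
On this event, $(y^{\rm T}w)^2\ge1/(2\sigma^2)$. Thus $V\ge q\Phi/(6K)$. Consequently, there is a constant $g_1\ge1$ such that $V-1\ge c\Phi$ whenever $\Phi\ge g_1$.

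*Combining the ranges.* It suffices to consider subsequences along which $\gamma\delta\to g\in[0,\infty]$. If $g=\infty$, then eventually $\Psi_n=\Phi\to\infty$, and the two bounds above apply.

If $g<\infty$, then $\Psi_n\to\min(g^2,g)$. For $g>g_1$, the lower bound has just been proved. For $g\le g_1$, it follows from Theorem 2(ii) with $\sigma^2=1/2$.

For the upper bound, apply Theorem 2(i) to populations that attain $\mathcal E_n$ to within $o(1)$. Write $\|D\|^2=ED(\xi)^2$. Since $E\{\beta^{\rm T}\Pi(\xi)\}^2=m_aR^2$, every limit point of $\mathcal E_n$ is at most
$$(R\sqrt{m_a}+\|D\|)^2-\frac apR^2\le\frac{\|D\|^2}{1-pm_a/a}.$$
The inequality $\varphi(\eta)\ge1/(1+\eta)$ gives $\omega_g(r)\le C\min(g,\sqrt g)$ for $r\ge\sqrt a$. Hence $\|D\|^2\le C\min(g^2,g)$. ∎

### A.3 Proof of Theorem 2

*Step 1: the drift depends asymptotically only on the linear statistics.* Let
$$B_{ij}(z)=A(0)-A\big[\gamma\{\ell(z+2u_j-2u_i)-\ell(z)\}\big].$$
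For centered $v$ with $\|v\|\le1$, (A4) gives
$$n\mathcal L(v^{\rm T}w)=-4A(0)v^{\rm T}w-b_v(Z,w), \tag{A7}$$
where
$$b_v(z,w)=\frac2n\sum_{i,j}(1+w_i)(1-w_j)(v_j-v_i)B_{ij}(z).$$
Let $b_v(z)$ be the same sum without the factor $(1+w_i)(1-w_j)$. It is the mean of $b_v(z,w)$ under independent signs.

Both $|B_{ij}|$ and the Lipschitz constant of $B_{ij}$ are at most $C\gamma|u_i-u_j|$. By the Cauchy–Schwarz inequality, $b_v(\cdot,w)$ and $b_v(\cdot)$ are bounded by $C\gamma$ and are $C\gamma$-Lipschitz. This holds for every finite $\gamma$.

For fixed $z$, changing $w_i$ changes $b_v(z,w)$ by at most $C\Gamma\delta(|v_i|+n^{-1/2})$. Apply (A3) with $h=\Gamma^{3/2}\delta\log n$ at each point of a $1/n$-net of $\{|z|\le\sqrt n\}$. Then (A2) shows that, except on a negligible event, for all $t\le n^2$,
$$\Gamma^{-1}\big|b_v(Z(w^{(t)}),w^{(t)})-b_v(Z(w^{(t)}))\big|\le\Gamma^{1/2}\delta\log n+C/n .$$
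The right side tends to zero because $\Gamma\delta$ is bounded and $\delta\log^2n\to0$.

*Step 2: the limiting process.* Pass to a subsequence along which $\beta$ converges and $1/\Gamma\to\kappa$. By the Arzelà–Ascoli theorem, we may assume that $b_v/\Gamma$ converges locally uniformly when $v$ is any of the $p$ columns of $(u_{il})$, and when $v=y^\perp$. Call the limits $F=(F_1,\dots,F_p)$ and $F_0$. They are bounded and Lipschitz.

Let $Z_0=(y^\perp)^{\rm T}w$, and measure time in units of $n/\Gamma$ proposals. The jumps of $(Z,Z_0)$ are $O(\delta)$, and Step 1 identifies its drift. If $\kappa=0$, its conditional covariance per unit time is $O(1/\Gamma)=o(1)$. If $\kappa>0$, all acceptance probabilities are $1-O(\delta)$. By (A4), the covariance per unit time then tends to $8\kappa\,\mathrm{diag}(I_p,1-R^2)$, uniformly on compact sets. The initial value converges to $(\xi,\sqrt{1-R^2}\,\varepsilon)$ by the finite population central limit theorem.

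We apply Theorem 7.4.1 of Ethier and Kurtz (1986). It gives weak convergence to a diffusion when the initial laws converge, the jumps vanish, the accumulated drift and covariance converge locally in probability, and the limiting martingale problem is well posed. The last requirement holds because the coefficients are Lipschitz. The limit solves
$$dZ=-\{4\kappa Z+F(Z)\}\,dt+\sqrt{8\kappa}\,dB,$$
$$dZ_0=-\{4\kappa Z_0+F_0(Z)\}\,dt+\sqrt{8\kappa(1-R^2)}\,dB_0,$$
where $B$ and $B_0$ are independent standard Brownian motions, independent of the initial value.

*Step 3: the direction of the drift.* Fix $z\ne0$. Put $r=|z|$, $x_i=u_i^{\rm T}z/r$ and $\lambda=2\gamma\ell'(r)$. The argument of $A$ in $B_{ij}(z)$ is $\lambda(x_j-x_i)+O(\gamma\delta|u_i-u_j|)$. Also, $A(-\eta)-A(\eta)=\eta\,\varphi(|\eta|)$. Combining the terms $(i,j)$ and $(j,i)$ gives
$$b_v(z)=2\lambda Q(v,x)+O(\gamma\delta), \tag{A8}$$
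where
$$Q(v,v')=\frac1{2n}\sum_{i,j}\varphi(\lambda|x_j-x_i|)(v_j-v_i)(v'_j-v'_i).$$
If all the weights $\varphi(\cdot)$ were one, $Q$ would be the usual inner product on centered vectors.

Let $r\ge\sqrt a$, so that $\lambda=4\gamma/r$, and put $\varphi_0=\varphi(\lambda\delta)$. We claim that raising every weight below $\varphi_0$ to $\varphi_0$ changes $Q(v,x)$ by $o(1)$. Fix $\epsilon>0$. Since $\lambda\delta$ is bounded, a weight changes by $O(\epsilon)$ unless both $|x_i|$ and $|x_j|$ exceed $\epsilon\delta$. At most $(\epsilon\delta)^{-2}$ units have $|x_i|>\epsilon\delta$. By the Cauchy–Schwarz inequality, pairs of such units contribute at most $C(n\epsilon^2\delta^2)^{-1/2}=o(1)$. This proves the claim.

The adjusted form is a symmetric operator $\tilde Q$ on centered vectors, with spectrum in $[\varphi_0,1]$. We use the standard argument behind the Kantorovich inequality. Let $\hat x=x/\|x\|$ and $q=\hat x^{\rm T}\tilde Q\hat x$. Since $(\tilde Q-\varphi_0I)(I-\tilde Q)$ is positive semidefinite,
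$$\|\tilde Q\hat x-q\hat x\|^2\le(1-q)(q-\varphi_0)\le q^2\,\frac{(1-\varphi_0)^2}{4\varphi_0}.$$

Let $\alpha\perp z$ with $|\alpha|\le R$. The vector with entries $\alpha^{\rm T}u_i+y_i^\perp$ is orthogonal to $x$ and has norm at most $1+o(1)$. Write $F_{\rm rad}(z)=z^{\rm T}F(z)/r$. Passing to the limit in (A8), we obtain
$$|\alpha^{\rm T}F(z)+F_0(z)|\le\omega_g(r)F_{\rm rad}(z). \tag{A9}$$
If $\kappa=0$, we also obtain $F_{\rm rad}(z)\ge8\varphi(4g/r)/r>0$.

*Step 4: stopping.* Suppose first that $\kappa>0$. Then $g=0$, and all weights in $Q$ tend to one. By (A8), $F_0=0$ and $F$ is a constant multiple of $\nabla\ell$. Thus $Z_0$ is a stationary Ornstein–Uhlenbeck process independent of $Z$.

The diffusion $Z$ is nondegenerate, recurrent and invariant under rotations. Its value on first entering $\{|z|\le\sqrt a\}$ therefore has the law of $\Pi(\xi)$. The entrance time is almost surely a continuous functional of the path. This gives the limit in (i) with $D=0$.

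Suppose next that $\kappa=0$. The path of $Z$ is a function of $\xi$. If $|\xi|>\sqrt a$, its norm decreases at rate $F_{\rm rad}>0$ and crosses $\sqrt a$ transversally, so the entrance time is again continuous. Let $D(\xi)$ be the total change, up to that time, in
$$\sqrt a\,\beta^{\rm T}Z/|Z|+Z_0 .$$
Then the stopped value of $\beta^{\rm T}Z+Z_0$ has the form stated in (i). The time derivative of the displayed quantity is $-(\alpha^{\rm T}F+F_0)$, where $\alpha$ is $\sqrt a/|Z|$ times the component of $\beta$ orthogonal to $Z$. By (A9), $|D(\xi)|\le\int_{\sqrt a}^{|\xi|}\omega_g(r)\,dr$.

Finally, $\theta\Gamma$ is bounded and $\max_i|y_i|\le\delta\le\Gamma\delta\,(\theta/\Gamma)^{1/2}$. Lemma 2(ii) therefore shows that $(y^{\rm T}w)^2$ is uniformly integrable. This proves (i).

*Step 5: the two-scale population.* The case $g=0$ follows from (i), so let $g>0$. Then $\kappa=0$ and $\gamma s\to0$.

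In $Q$, the weight of a pair of bulk units tends to one. The weight of an outlying unit $i$ paired with a bulk unit is $\varphi(\lambda|x_i|)+o(1)$. Pairs of outlying units contribute $o(1)$, because there are only $o(n)$ such units. Hence, for $v=y$ or $v=(u_{i1})_{i\le n}$,
$$Q(v,x)=\sum_{\rm bulk}v_ix_i+\sum_{\rm outlying}\varphi(\lambda|x_i|)v_ix_i+o(1).$$
Writing $\varphi_1=\varphi(4g|z_1|/r^2)$, we find that for $r\ge\sqrt a$,
$$F_1(z)=\frac{8z_1}{r^2}\{\sigma^2+(1-\sigma^2)\varphi_1\},\qquad F_0(z)=\frac{8z_1}{r^2}\,\sigma\sqrt{1-\sigma^2}\,(1-\varphi_1).$$
The other coordinates of $F$ have the same form as $F_1$, so the limit does not depend on the subsequence.

Along the path, $Z_1$ keeps its sign, $|Z_1|$ decreases, and $dZ_0=(F_0/F_1)\,dZ_1$ with $F_0/F_1\ge0$. Since $\beta=0$, $D$ is the total change in $Z_0$. For $p=1$, this gives (2).

For general $p$, consider the event $\{\xi_1\ge\sqrt a+1,\ |\xi|\le\sqrt a+2\}$, which has positive probability. On it, $Z_1$ crosses the interval $[\sqrt a,\sqrt a+1]$ while $r\le\sqrt a+2$. During this crossing, $F_0/F_1\ge c\min(g,1)$. Thus $|D(\xi)|\ge c\min(g,1)$ on the event, which proves (ii). ∎

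### A.4 Proof of Theorem 3

The upper bound in (i) is (A6). For the lower bound, we may assume that $\gamma<\infty$. With probability at least $c$, the initial value of $Z_1$ lies in $[\sqrt a+2,\sqrt a+3]$. The search cannot then stop before $Z_1$ has moved by more than one.

Until that happens, (A7) bounds the drift of $Z_1$ by $C\Gamma/n$ per step. Its martingale part has conditional variance at most $16/n$ per step. If $c'$ is small, Doob's inequality shows that, with conditional probability at least $1/2$, $Z_1$ moves by less than one during the first $c'n/\Gamma$ steps. This proves (i).

For (ii), take the two-scale covariates with $\sigma=0$, so that all bulk units are at the origin, and let $y_i=u_{i1}$. Then $\sum_i|u_{i1}|\le C/\delta$. By Lemma 2(i), under any acceptance rule,
$$E\max_{t\le c'n\delta}|Z_1(w^{(t)})-Z_1(w^{(0)})|\le Cc' .$$
We have $Z_1(w^{(0)})\ge\sqrt a+2$ with probability bounded away from zero. Markov's inequality with $c'$ small completes the proof. ∎

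### A.5 Proof of Theorem 4

For modified PSRR, $\gamma=1/\delta$ and $\theta\le2\delta$. The bound on $T$ follows from (A6).

Steps 1 and 2 of Section A.3 apply unchanged, with $\kappa=0$. In Step 3 we now have $A(-\eta)-A(\eta)=\eta/2$, so (A8) holds with $Q(v,x)=v^{\rm T}x/2$. For $r\ge\sqrt a$ we have $\lambda=\gamma/2$, and hence
$$F(z)=\frac{z}{2|z|},\qquad F_0(z)=0 .$$
The limiting path moves radially to $\Pi(\xi)$ and leaves $Z_0$ unchanged. Lemma 2(ii) gives uniform integrability as before. Along any sequence of populations for which $\beta$ converges, it follows that $V\to1-R^2+m_aR^2$.

Every sequence in $\mathcal P_n$ has such a subsequence, so the formula for $V$ holds uniformly. For PSRR with $\gamma\delta\to0$, the same conclusion follows from Theorem 2(i), because $\omega_0=0$. ∎
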